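# Resource Allocation for Exact Stochastic G-SEIV Epidemics: Rate Guarantees on All Networks and Near-Optimality under Weak Contacts

Claude

*Autonomous unpublished manuscript*

## Abstract

Nowzari, Preciado and Pappas showed that, for posynomial costs, a geometric program finds the budget allocation that maximizes the decay rate of a mean-field approximation of the G-SEIV epidemic. This work treats the $4^N$-state Markov process itself, on an arbitrary weighted digraph. We first prove that the exact process decays at least at the mean-field rate, including the full benefit of vaccination, although the mean-field trajectory need not bound it. We then ask whether another allocation can do better. For this we use the largest rate $k$ at which the expected prevalence from any single seed, weighted by $e^{kt}$, has integral at most $K$. Let $\eta$ bound the transmission rate of each edge and $\phi$ the progression and recovery rates. For posynomial costs, a geometric program with $O(N)$ variables certifies a rate $k^*$, and no allocation achieves more than $\max\{k^*,0\}+26\phi\min\{2\eta\phi K^2,\sqrt{\eta K}\}$. The error does not depend on the size, degrees or structure of the network. Its order is sharp when $\phi=1$, $K\ge20$ and $\eta K\le1/4$. Once $\eta K$ exceeds a constant, and in particular for the asymptotic rate $K=\infty$, the exact optimum is NP-hard to approximate within a constant additive error.

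## I. Introduction

The spread of a disease over a contact network is naturally described by a Markov process whose state space is exponentially large. Allocation methods therefore tend to optimize a deterministic approximation. Nowzari, Preciado and Pappas [1], extending [2], did so for the Generalized Susceptible-Exposed-Infected-Vigilant (G-SEIV) model. Their main result [1, Theorem IV.3] is a geometric program (GP) that distributes vaccines, treatment and contact reduction so as to maximize the mean-field decay rate. It leaves two questions open: whether the actual process achieves this rate, and whether the actual process could be controlled much better with the same budget.

For the SIS model the first question has a positive answer, and sharper one-sided bounds are available [3], [4]. Vaccination makes it harder. The mean-field threshold contains the susceptible fraction $\gamma/(\gamma+\theta)$, where $\theta$ is the vaccination rate and $\gamma$ the rate at which immunity is lost. The extinction conditions proved for related exact chains, by Azizan Ruhi and Hassibi [5] in discrete time and by Ottaviano and Bonaccorsi [6] in continuous time, lack this factor. The authors of [1] conjectured that the mean-field trajectory bounds the exact one. Watkins, Nowzari and Pappas [7] avoided the conjecture by building a different moment closure for predictive control.

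On the control side, the closest work is that of Ogura and Preciado [8], who minimize an upper bound on the size of an exact SIR outbreak by geometric programming. Their constraints, like ours, come from the $L_1$-gain theory of positive systems [9]; see also [10]. These programs give sufficient conditions and do not bound the distance to the exact optimum. Branching approximations [11] explain why the linearization is accurate for a small outbreak in a large, homogeneously mixing population. Allocation requires an estimate that is uniform over networks and over all competing allocations.

We make three contributions.

1. We prove that the decay rate computed in [1] is a guarantee for the exact process, on every network and from every initial state. We also show that the conjecture of [1] fails as a statement about trajectories.

2. We prove a converse with an explicit, size-independent error. It holds for the decay rate under a finite bound $K$ on the weighted cumulative prevalence. Consequently, when costs are posynomial and the certified rate is nonnegative, one GP solves the exact budget-constrained problem up to $O(\phi\sqrt{\eta K})$.

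3. We show that the order of our error bound is attained, and that the exact problem is NP-hard to approximate when $\eta K$ is large. The restriction to finite $K$ therefore cannot be removed unless P = NP.

Our first tool keeps the status of a healthy node unrevealed until the node is contacted. It is an intertwining in the sense of Rogers and Pitman [12]. The idea is adapted from the wait-and-see process for evolving networks [13], [14], and is related to Broman's domination result for hidden Markov chains [15].

Section II describes the model. Section III states the problem and compares the exact and linear decay rates. Section IV gives the main theorem, Section V establishes its limits, and Section VI concludes.

### Notation and Preliminaries

Inequalities between vectors or matrices are entrywise, and $\mathbf 1$ is the all-ones vector. A matrix $M$ is Metzler if its off-diagonal entries are nonnegative. In that case $e^{Mt}\ge0$ for $t\ge0$, and the largest real part $\lambda_1(M)$ of its eigenvalues is an eigenvalue with a nonnegative eigenvector. A network is a matrix $A=[a_{ij}]\ge0$ with zero diagonal, where $a_{ij}$ is the weight of the edge from $j$ to $i$. We make no connectivity assumption.

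## II. Model description

Each of the $N$ nodes is susceptible ($\mathsf S$), exposed ($\mathsf E$), infected ($\mathsf I$) or vigilant ($\mathsf V$). Nodes in $\mathsf E$ or $\mathsf I$ are called *infectious*, and $|x|$ denotes their number in configuration $x$. The pressure on node $i$ is

$$F_i(x)=\sum_j a_{ij}\big(\beta_i^E\mathbf 1_{x_j=\mathsf E}+\beta_i^I\mathbf 1_{x_j=\mathsf I}\big).$$

In the G-SEIV process $X(t)$ of [1], node $i$ makes the transitions

$$\mathsf S\xrightarrow{F_i}\mathsf E,\qquad \mathsf E\xrightarrow{\varepsilon_i}\mathsf I,\qquad \mathsf I\xrightarrow{\delta_i}\mathsf V,\qquad \mathsf V\xrightarrow{\gamma_i}\mathsf S,\qquad \mathsf S\xrightarrow{\theta_i}\mathsf V .$$

All parameters are positive. The rates $\varepsilon_i,\gamma_i$ are fixed. Each of $\theta_i,\delta_i,\beta_i^E,\beta_i^I$ can be chosen in a closed interval, possibly a single point, whose endpoints are marked by lower and upper bars. We fix positive constants

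$$\phi\ge\max_i\{\varepsilon_i,\overline\delta_i\},\qquad \eta\ge\max_{i,j}\,a_{ij}\max\{\overline\beta_i^E,\overline\beta_i^I\}.$$

Thus $\eta$ bounds the rate of each single edge. The total contact rate of a node is unrestricted.

Without infection, node $i$ is susceptible with stationary probability $\tau_i=\gamma_i/(\gamma_i+\theta_i)$. The mean-field model replaces the indicators in $F_i$ by marginal probabilities. The linearization of its infectious states at the disease-free equilibrium is the Metzler matrix

$$Q=\begin{bmatrix}\operatorname{diag}(\tau_i\beta_i^E)A-\operatorname{diag}(\varepsilon_i)&\operatorname{diag}(\tau_i\beta_i^I)A\\ \operatorname{diag}(\varepsilon_i)&-\operatorname{diag}(\delta_i)\end{bmatrix}.$$

**Remark II.1 (The mean-field trajectory is not an upper bound).** Start the unit-weight path $1\to2\to3$ from $(\mathsf E,\mathsf S,\mathsf S)$. Put $\gamma_i=\theta_i=0$, $\varepsilon_3=\delta_3=2$ and $\beta_3^E=\beta_3^I=b$, set all other rates to one, and let $b\to\infty$. In the exact process node 3 is exposed immediately after node 2, at a time with defective density $(1+s)e^{-2s}$. Hence

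$$\mathbb P(X_3(t)=\mathsf E)\to(t+t^2/2)e^{-2t},\qquad \mathbb P(X_3(t)=\mathsf I)\to(t^2+t^3/3)e^{-2t}.$$

In the mean-field model the susceptible probability of node 3 tends to zero at every $t>0$, so the corresponding limits are $e^{-2t}$ and $2te^{-2t}$. Both are strictly smaller at $t=2$. By continuity this persists for large finite $b$, small positive $\gamma_i,\theta_i$, and a weak edge $3\to1$. This disproves the conjecture in [1, Remark II.1].

## III. Problem formulation

A *seed* is an initial law in which one specified node is in a specified infectious state, and every other node $i$ is independently in $\mathsf S$ with probability $\tau_i$ and in $\mathsf V$ otherwise. Define

$$J(k)=\max_{\text{seeds}}\int_0^\infty e^{kt}\,\mathbb E|X(t)|\,dt,$$

$$\kappa_K=\sup\{k:J(k)\le K\}\quad(0<K<\infty),\qquad \kappa_\infty=\sup\{k:J(k)<\infty\}.$$

The number $\kappa_\infty$ is the asymptotic decay rate from the worst seed, and $\kappa_K$ increases to it as $K\to\infty$. A finite $K$ also limits the transient: a positive $\kappa_K$ means that one seed causes at most $K$ units of infectious time in expectation, whatever the population size.

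An allocation $\mathcal P=(\theta,\delta,\beta^E,\beta^I)$ is *admissible* if it lies in the given intervals and respects the budget,

$$\sum_i f_i(\theta_i)+g_i(\delta_i)+h_i^E(\beta_i^E)+h_i^I(\beta_i^I)\le C.$$

We assume that an admissible allocation exists.

**Problem III.1 (Exact budget-constrained allocation).** Given $K\in(0,\infty]$, maximize $\kappa_K(\mathcal P)$ over admissible allocations. We denote the supremum by $\kappa_K^*$.

### A. Analysis of the decay rate

For $k<-\lambda_1(Q)$ let

$$w(k)=\int_0^\infty e^{kt}e^{Q^Tt}\mathbf 1\,dt,\qquad\text{so that}\qquad Q^Tw(k)+kw(k)+\mathbf 1=0. \tag{1}$$

Since $Q+\phi\,\mathrm{Id}\ge0$, we have $w(k)\ge\mathbf 1/(\phi-k)$. Let $\widehat J(k)$ be the largest entry of $w(k)$. This function is continuous and strictly increasing, and it tends to $0$ as $k\to-\infty$. Pairing (1) with a nonnegative eigenvector for $\lambda_1(Q)$ shows that it diverges as $k\uparrow-\lambda_1(Q)$. We define $k_K$ by $\widehat J(k_K)=K$, and put $k_\infty=-\lambda_1(Q)$.

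The next two propositions hold for every allocation and do not involve the costs. Let $p(t)\in\mathbb R^{2N}$ list the exact probabilities $\mathbb P(X_i(t)=\mathsf E)$ followed by $\mathbb P(X_i(t)=\mathsf I)$.

**Proposition III.2.** *From every seed, $p(t)\le e^{Qt}p(0)$. Consequently $\kappa_K\ge k_K$ for all $K\in(0,\infty]$. From every deterministic initial state, and for every $k<-\lambda_1(Q)$,*

$$\mathbb E|X(t)|\le(\phi-k)\,\widehat J(k)\,e^{(\phi-k)\varrho}\,e^{-kt}\,|X(0)|,\qquad \varrho=\frac{\max_i\theta_i/\gamma_i}{\min_i(\gamma_i+\theta_i)}. \tag{2}$$

**Proposition III.3.** *For every finite $K>0$,*

$$\kappa_K\le\max\{k_K,0\}+\Delta,\qquad \Delta\triangleq26\,\phi\min\big\{2\eta\phi K^2,\sqrt{\eta K}\big\}. \tag{3}$$

Both proofs are in the Appendix.

## IV. A convex optimization framework

### A. Geometric programming

A posynomial is a sum of terms $c\prod_i x_i^{a_i}$ with $c>0$ and real exponents, in positive variables. A GP minimizes a posynomial subject to constraints of the form posynomial $\le1$. It becomes convex in logarithmic variables and can be solved to a prescribed accuracy in polynomial time [16]. We use the cost class of [1].

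**Assumption 1.** *We have $f_i(\theta_i)=\widetilde f_i(\tau_i)$ and $g_i(\delta_i)=\widetilde g_i(\phi-\delta_i)$, where $\widetilde f_i,\widetilde g_i,h_i^E,h_i^I$ are posynomials up to additive constants.*

Additive constants are absorbed into the budget. If $\phi=\overline\delta_i$, the endpoint $\phi-\delta_i=0$ is understood as a limit.

### B. Optimal resource allocation

For finite $K$, consider the following program in the variables $\lambda$ and $\{\tau_j,\widetilde\delta_j,\beta_j^E,\beta_j^I,u_j,v_j\}_{j=1}^N$:

$$\begin{aligned}
\text{min.}\quad&\lambda\\
\text{s.t.}\quad&\textstyle\sum_i a_{ij}\tau_i\beta_i^Eu_i+(\phi-\varepsilon_j)u_j+\varepsilon_jv_j+1\le\lambda u_j,\\
&\textstyle\sum_i a_{ij}\tau_i\beta_i^Iu_i+\widetilde\delta_jv_j+1\le\lambda v_j,\\
&u_j\le K,\qquad v_j\le K,\\
&\textstyle\sum_i\widetilde f_i(\tau_i)+\widetilde g_i(\widetilde\delta_i)+h_i^E(\beta_i^E)+h_i^I(\beta_i^I)\le C,\\
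&\tfrac{\gamma_j}{\gamma_j+\overline\theta_j}\le\tau_j\le\tfrac{\gamma_j}{\gamma_j+\underline\theta_j},\qquad \phi-\overline\delta_j\le\widetilde\delta_j\le\phi-\underline\delta_j,\\
&\underline\beta_j^E\le\beta_j^E\le\overline\beta_j^E,\qquad \underline\beta_j^I\le\beta_j^I\le\overline\beta_j^I,
\end{aligned}\tag{4}$$

for all $j$. An allocation is recovered through $\theta_j=\gamma_j(1-\tau_j)/\tau_j$ and $\delta_j=\phi-\widetilde\delta_j$.

**Theorem IV.1 (Solution to the exact budget-constrained problem).** *Let the network be arbitrary, and let Assumption 1 hold.*

*(i) Let $\mathcal P$ be an admissible minimizer of $\lambda_1(Q)$, such as the allocation of [1, Theorem IV.3] on a strongly connected network. From every initial state, the exact process satisfies*

$$\limsup_{t\to\infty}t^{-1}\log\mathbb E|X(t)|\le\lambda_1(Q).$$

*(ii) For finite $K$, (4) is a GP. Let $\mathcal P^*$ be an optimal allocation for it, $\lambda^*$ its value, and $k^*=\phi-\lambda^*$. Then (2) holds under $\mathcal P^*$ with $k=k^*$ and $\widehat J(k^*)=K$, and*

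$$k^*\le\kappa_K(\mathcal P^*)\le\kappa_K^*\le\max\{k^*,0\}+26\,\phi\min\big\{2\eta\phi K^2,\sqrt{\eta K}\big\}. \tag{5}$$

*In particular, if $k^*\ge0$, then $\mathcal P^*$ solves Problem III.1 to within $\Delta$. If $k^*<0$, no admissible allocation has $\kappa_K>\Delta$.*

*Proof:* Part (i) follows from (2) by letting $k\uparrow-\lambda_1(Q)$.

For (ii), division by $\lambda u_j$ and $\lambda v_j$ puts the first two constraints of (4) in posynomial form. With $w=(u,v)$ and $k=\phi-\lambda$, the first three lines of constraints read

$$Q^Tw+kw+\mathbf 1\le0,\qquad 0<w\le K\mathbf 1. \tag{6}$$

If $k\le k_K$, then $w(k)$ satisfies (6). Conversely, (6) gives $\frac{d}{dt}\big(e^{kt}e^{Q^Tt}w\big)\le-e^{kt}e^{Q^Tt}\mathbf 1$. Integrating shows that the integral in (1) converges and is at most $w$, so $k\le k_K$.

The remaining constraints express admissibility. Therefore $k^*=k_K(\mathcal P^*)=\max_{\mathcal P}k_K(\mathcal P)$. Proposition III.2 applied to $\mathcal P^*$ gives (2) and the first inequality of (5). Proposition III.3 applied to every admissible allocation gives the last. ∎

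**Remark IV.2 (Large populations).** Suppose the edge rates are $O(1/n)$, as in a network of communities of $n$ individuals, and $\phi$ is bounded. Then $\Delta=O(1/n)$ for fixed $K$, and $\Delta\to0$ whenever $K=o(n)$, however many communities there are. Since $k_K\le-\lambda_1(Q)$, an allocation can exceed a nonnegative optimal rate of [1] by a fixed amount only if $K$ is at least of order $1/\eta$.

**Remark IV.3 (Rate-constrained problem).** Given a target $0<k<\phi$, set $\lambda=\phi-k$ in (4), drop the budget constraint, and minimize the cost. If this GP is feasible, its solution has $\kappa_K\ge k$. By (3), it costs no more than any allocation with $\kappa_K\ge k+\Delta$.

## V. Limits of the framework

### A. Sharpness of the error

The gap between the two ends of (5) has the right order in both regimes of the minimum.

**Proposition V.1.** *There is an absolute constant $c>0$ such that, for all $K\ge20$ and $0<\eta\le1/(4K)$, some instance with $\phi=1$ and edge rates at most $\eta$ satisfies*

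$$\kappa_K^*\ge\max\{k^*,0\}+c\min\{\eta K^2,\sqrt{\eta K}\}.$$

*Proof:* The instance has a single admissible allocation. Put

$$H=\min\{K/10,(\eta K)^{-1/2}\},\quad m=1-\frac1H,\quad D=\frac K{2H}-1,\quad \rho=\frac mD,\quad n=\Big\lceil\frac{3H}{\eta K}\Big\rceil .$$

Then $H\ge2$, $D\ge2K/(5H)\ge4$, $\rho\le1/4$, $\rho/n\le\eta$ and $H^3\le n\le4H/(\eta K)$.

Take $n$ core nodes, each with a private pool of $\lceil D/\eta\rceil$ relays. An exposed core node contacts its relays uniformly at total rate $D$. An exposed relay contacts each core node at rate $\rho/n$. Let $\varepsilon_i=\delta_i=1$. We first treat the limiting case in which $\beta_i^I=0$, $\tau_i=1$ and $\mathsf V$ is absorbing.

With $x=1/(1-k)$, the entries of $w(k)$ are $x$ for state $\mathsf I$, and

$$u_{\rm core}=\frac{x(1+x)(1+Dx)}{1-mx^2},\qquad u_{\rm relay}=x(1+x+\rho u_{\rm core})$$

for state $\mathsf E$. At $k=0$ we have $u_{\rm core}=K$. For $0\le k\le1/(10H)$ we have $u_{\rm core}\le Kx^3/(1-3kH)\le K(1+9kH)$, and all other entries are below $K$. Hence $k_K=0$, and by Proposition III.2 only an exposed core seed needs further study.

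Treat repeated contacts with a relay as contacts with fresh relays, which can only enlarge the outbreak. Each core node then makes an independent number of uniform contacts with the core. This number is compound geometric, with mean $m$ and generating function $G$ satisfying

$$1-G(1-y)=\frac{my}{1+(m+\rho)y}\le\frac y{1+y}.$$

Let $W$ be the number of core nodes reached, and let $\mu=\mathbb EW$. The expected total infectious time is at most $2(1+D)\mu=K\mu/H$. Explore the reached nodes one at a time. The $\ell$th discovers on average at most $m(1-\ell/n)$ new ones. Thus $\mu\le1+m\mu-m\,\mathbb E[W^2]/(2n)$, which gives

$$\mu/H\le1-\mathbb E[W^2]/(4n). \tag{7}$$

Moreover, $W$ is dominated by the total progeny $W'$ of a Galton–Watson process with offspring generating function $G$. The number $y=1-\mathbb Ez^{W'}$ satisfies $1-y=zG(1-y)$. Hence $y\le1-z+y/(1+y)$, and so $y\le\sqrt{2(1-z)}$. Taking $z=e^{-s}$ yields

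$$s\mu-s^2\mathbb E[W^2]/2\le\sqrt{2s}.$$

The choice $s=8/\mu^2$ gives $\mathbb E[W^2]\ge\mu^3/8$. Inserting this in (7), and distinguishing whether $\mu\ge H/2$, we obtain $\mu/H\le1-H^3/(256n)$.

By Proposition III.2, inserting the weight $e^{kt}$ increases the integral for this seed by at most $u_{\rm core}(k)-u_{\rm core}(0)\le9kHK$. Therefore $J(k)<K$ for

$$k=\frac{H^2}{2500\,n}\ge10^{-4}\eta KH=10^{-4}\min\{\eta K^2/10,\sqrt{\eta K}\}.$$

Finally, make $\beta_i^I$, $\gamma_i$ and $\theta_i/\gamma_i$ small and positive. The rates of the finite chain in Lemma A.1 converge to those of the limiting case. That limiting chain is acyclic and leaves each state containing an infectious node at rate at least one. Hence $J(k)$ converges, since $k<1$. The number $k_K$ is continuous in $Q$, so the conclusion persists. ∎

### B. Hardness when $\eta K$ is large

We use the following gap theorem for vertex cover [17]. There is $c_0>0$ such that, given a graph of maximum degree three and an integer $q$, it is NP-hard to distinguish whether some vertex cover has size at most $q$ or every vertex cover has size greater than $(1+c_0)q$.

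**Theorem V.2.** *There is $k_0>0$ such that for every $\epsilon\in(0,k_0)$ there is a constant $C_0$ with the following property. For each fixed $\eta\in(0,1]$, among instances that satisfy Assumption 1 with $\phi=1$ and edge rates at most $\eta$, it is NP-hard to distinguish between*

*(a) $\kappa_K^*\ge k_0$ for all $K\in[C_0/\eta,\infty]$;*

*(b) $\kappa_K^*\le\epsilon$ for all $K\in(0,\infty]$.*

Thus, unless P = NP, no polynomial-time method approximates the exact asymptotic optimum $\kappa_\infty^*$ within any constant factor, however weak the edges are.

*Proof:* At the cost of doubling $C_0$, assume that $1/\eta$ is an integer. Fix a rational $\nu\in(0,1]$ with $2\nu<c_0$, and put $k_0=\nu/16$. Below we choose $B>1$ depending on $\epsilon$, and then a large integer $\overline\beta>B$ for which $\underline\beta=\overline\beta^{-2\nu}$ is rational. Let $n=\overline\beta/\eta$.

*Construction.* Each vertex $a$ of the graph becomes a hub with a pool $P_a$ of $n/\eta$ relays. An infectious hub contacts each of its relays at rate $\eta$. Each relay in $P_a$ has an edge of weight $1/n$ to every hub $b$ adjacent to $a$. All $\varepsilon_i,\delta_i,\gamma_i,\theta_i$ equal one. For a hub $b$ we fix $\beta_b^I=\underline\beta$. The only decision variables are $\beta_b=\beta_b^E\in[\underline\beta,\overline\beta]$, with cost $h(\beta_b)=\beta_b^{-s}-\overline\beta^{-s}$. All edge rates are at most $\eta$.

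As $s\downarrow0$, the ratio $h(\underline\beta)/h(B)$ tends to $(1+2\nu)\log\overline\beta/\log(\overline\beta/B)$. This is less than $1+c_0$ for large $\overline\beta$. We can therefore fix rationals $s>0$ and $c_1$ with $h(\underline\beta)\le c_1\le(1+c_0)h(B)$. The budget is $C=qc_1$.

*A small cover gives (a).* Let $\mathcal C$ be a cover of size at most $q$. Set $\beta_a=\underline\beta$ on $\mathcal C$ and $\beta_a=\overline\beta$ elsewhere, which is admissible. Let $\chi_i$ indicate that node $i$ is infectious, and let $\omega_i$ equal $2$ in $\mathsf E$, $1$ in $\mathsf I$, and $0$ otherwise. Define

$$\zeta_a=4\omega_a+\frac1n\sum_{r\in P_a}\omega_r,\qquad m_b=\min\Big\{1,\overline\beta\sum_{a\sim b}\zeta_a\Big\},\qquad D=\frac{408\,\overline\beta^{\nu}}\nu,$$

$$\Omega=D\sum_{a\in\mathcal C}\zeta_a^\nu+\sum_a\zeta_a+8\sum_{b\notin\mathcal C}(1-\chi_b)m_b .$$

Let $\mathcal G$ be the generator of $X$, and let $\mathcal G^0$ omit the transitions in which a hub becomes exposed. Then

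$$\mathcal G^0\zeta_a\le-4\chi_a+2\chi_a-\frac1n\sum_{r\in P_a}\chi_r\le-\zeta_a/4.$$

Concavity gives $\mathcal G^0\zeta_a^\nu\le-\nu\zeta_a^\nu/4$ and $\mathcal G^0m_b\le0$. Hence $\mathcal G^0[(1-\chi_b)m_b]\le m_b$.

Hub $b$ becomes exposed at rate at most $\beta_b\sum_{a\sim b}\zeta_a$. If $b\notin\mathcal C$, all its neighbors lie in $\mathcal C$, so this transition changes $\Omega$ by $8(1-m_b)$ and contributes at most $8m_b$ to $\mathcal G\Omega$. If $b\in\mathcal C$, it changes $\Omega$ by at most $8D+8+24\le40D$. Summing, and using $\nu\le1$,

$$\mathcal G\Omega+\frac\nu8\Omega\le-\frac{\nu D}8\sum_{a\in\mathcal C}\zeta_a^\nu-\Big(\frac18-120D\underline\beta\Big)\sum_a\zeta_a+17\sum_{b\notin\mathcal C}m_b .$$

Since $m_b\le\overline\beta^\nu\sum_{a\sim b}\zeta_a^\nu$, the first term absorbs the last. The middle term is nonpositive for large $\overline\beta$, because $D\underline\beta\to0$.

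Finally, $|X|\le n\Omega$, and $\Omega\le40D$ at a seed. Thus $\mathbb E|X(t)|\le40Dn\,e^{-\nu t/8}$ and $J(k_0)\le640D\overline\beta/(\nu\eta)$. This proves (a) with $C_0=640D\overline\beta/\nu$.

*No small cover gives (b).* Under any admissible allocation, at most $(1+c_0)q$ hubs have $\beta_a<B$. They do not form a cover, so there are adjacent hubs $a,b$ with $\beta_a,\beta_b\ge B$.

Realize the process with independent Poisson clocks for all transitions and contacts. Start from any configuration in which $a$ is infectious, and fix $t_0\in(0,1)$ and $L>2$. Except with probability $t_0$, the $\mathsf I\to\mathsf V$ clock of $a$ is silent on $[0,t_0]$, so that $a$ remains infectious.

Call $r\in P_a$ *good* if both of the following hold on $[0,L]$:

- its $\mathsf E\to\mathsf I$ and $\mathsf S\to\mathsf V$ clocks are silent;
- its $\mathsf I\to\mathsf V$ clock, its $\mathsf V\to\mathsf S$ clock and the contact clock from $a$ ring once each, in this order, before $t_0$.

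If $a$ remains infectious until $t_0$, a good relay is exposed throughout $[t_0,L]$, whatever its initial state. Relays are good independently, with probability at least $\eta\pi$, where $\pi=t_0^3e^{-5L}/6$. By Chebyshev's inequality and $n\ge B$, there are at least $\pi n/2$ good relays except with probability $4/(\pi B)$.

Except with probability $e^{2-L}+t_0$, the first ring of the $\mathsf V\to\mathsf S$ clock of $b$ after time $1$ occurs before $L-1$, and the $\mathsf S\to\mathsf V$ clock of $b$ is silent for the next $t_0$ time units. Given the preceding events, a good relay contacts $b$ during that interval except with probability $e^{-\pi Bt_0/2}$. When all these events occur, $b$ is infectious at some time in $[1,L]$.

Choose $t_0$, then $L$, then $B$, so that the total failure probability is at most $1-e^{-\epsilon}$. The argument is symmetric in $a$ and $b$. By the strong Markov property, an outbreak seeded at $a$ survives to each integer time $\ell$ with probability at least $e^{-\epsilon\ell}$. Hence $J(\epsilon)=\infty$ and $\kappa_K\le\kappa_\infty\le\epsilon$. ∎

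## VI. Conclusions

The mean-field allocation of [1] carries a rigorous rate guarantee for the exact G-SEIV process on every network. With a finite bound $K$ on the weighted cumulative prevalence and a nonnegative certified rate, a GP of the same size is also optimal for the exact process up to an error that vanishes with $\eta K$, for bounded $\phi$. When $\eta K$ is large, the exact problem is NP-hard to approximate. Our comparison is with static allocations. Policies that react to the observed state of the network are not covered.

## Appendix

### An equivalent process

Let $\sigma_i(t)$ solve $\dot\sigma_i=\gamma_i-(\gamma_i+\theta_i)\sigma_i$ with $\sigma_i(0)\in[\tau_i,1]$. Let $\xi(t)$ be the chain on $\{\mathsf U,\mathsf E,\mathsf I,\mathsf V\}^N$, where $\mathsf U$ stands for unrevealed, with transitions

$$\mathsf U\xrightarrow{\sigma_iF_i}\mathsf E,\quad \mathsf U\xrightarrow{(1-\sigma_i)F_i}\mathsf V,\quad \mathsf E\xrightarrow{\varepsilon_i}\mathsf I,\quad \mathsf I\xrightarrow{\delta_i}\mathsf V,\quad \mathsf V\xrightarrow{\gamma_i/\sigma_i}\mathsf U .$$

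Let $\Lambda_t(\xi,\cdot)$ be the product law obtained by replacing each $\mathsf U$, at node $i$, by $\mathsf S$ with probability $\sigma_i(t)$ and by $\mathsf V$ otherwise.

**Lemma A.1.** *If $X(t)$ has law $\mathbb E\Lambda_t(\xi(t),\cdot)$ at $t=0$, then it has this law for all $t\ge0$. In particular, the exposed and infected nodes of $X(t)$ and of $\xi(t)$ have the same joint law.*

*Proof:* Each $F_i$ is constant on the support of $\Lambda_t(\xi,\cdot)$. Hence the generator $\mathcal G$ of $X$ acts on this product measure one factor at a time. Fix a node and drop its index. Write $e_{\mathsf S},e_{\mathsf E},e_{\mathsf V}$ for point masses, $\ell=\sigma e_{\mathsf S}+(1-\sigma)e_{\mathsf V}$, and $G$ for the one-node generator at pressure $F$. Then

$$\begin{aligned}
\ell G&=\dot\sigma(e_{\mathsf S}-e_{\mathsf V})+\sigma F(e_{\mathsf E}-e_{\mathsf S})=\dot\ell+\sigma F(e_{\mathsf E}-\ell)+(1-\sigma)F(e_{\mathsf V}-\ell),\\
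e_{\mathsf V}G&=\gamma(e_{\mathsf S}-e_{\mathsf V})=(\gamma/\sigma)(\ell-e_{\mathsf V}).
\end{aligned}$$

The transitions out of $\mathsf E$ and $\mathsf I$ agree in the two chains. Thus $\Lambda_t\mathcal G=\dot\Lambda_t+\mathcal L_t\Lambda_t$, where $\mathcal L_t$ is the generator of $\xi$. It follows that $\mathbb E\Lambda_t(\xi(t),\cdot)$ solves the forward equation of $X$, whose solution is unique. ∎

### Proof of Proposition III.2

In the chain $\xi$, node $i$ enters $\mathsf E$ at rate $\sigma_iF_i\mathbf 1_{\xi_i=\mathsf U}\le\sigma_iF_i$. Lemma A.1 therefore gives $\dot p\le Q(t)p$, where $Q(t)$ is $Q$ with $\sigma_i(t)$ in place of $\tau_i$.

A seed corresponds to $\sigma_i\equiv\tau_i$, with all other nodes initially in $\mathsf U$. Since $Q$ is Metzler, $p(t)\le e^{Qt}p(0)$. Hence $J(k)\le\widehat J(k)$ for $k<-\lambda_1(Q)$, and $\kappa_K\ge k_K$.

For a deterministic initial state, take $\sigma_i(0)=1$ and replace each $\mathsf S$ by $\mathsf U$. Then

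$$\sigma_i(t)/\tau_i-1=(\theta_i/\gamma_i)e^{-(\gamma_i+\theta_i)t}.$$

Let $z(t)$ be the maximum of these quantities, so that $\int_0^\infty z\le\varrho$. The transmission terms of $Q$ form a nonnegative matrix bounded by $Q+\phi\,\mathrm{Id}$. Hence $Q(t)\le Q+z(t)(Q+\phi\,\mathrm{Id})$. With $w=w(k)$, (1) yields

$$\tfrac d{dt}\,w^Tp\le\big(-k+(\phi-k)z(t)\big)\,w^Tp .$$

Integrating and using $\mathbf 1/(\phi-k)\le w\le\widehat J(k)\mathbf 1$ proves (2). ∎

### Proof of Proposition III.3

We construct a bounded function of the process whose drift forces $J$ to be large. No monotonicity of the epidemic is needed.

*Step 1: Reductions.* Each infectious node recovers at rate at most $\phi$, so $e^{\phi t}\mathbb E|X(t)|$ is nondecreasing. This gives $J(k)\ge1/(\phi-k)$ for $k<\phi$, and $\kappa_K\le\phi-1/K$. The substitution $s=(\phi-k)t$ in the definition of $J$ also shows that

$$(\phi-k)J(k)\ \text{ is nondecreasing for }k<\phi. \tag{8}$$

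Put

$$\alpha=\min\{2\eta\phi K^2,\sqrt{\eta K}\},\qquad M=K/\alpha,\qquad k_+=\max\{k_K,0\}.$$

The claim is immediate if $\phi K\le1$ or $\alpha\ge1/26$, so assume that neither holds. For either value of $\alpha$ we then have $\eta K\le\alpha$ and $2\eta M\le1$.

*Step 2: The test function.* Let $w=(u,v)=w(k_K)$, whose largest entry is $K$. Run $\xi$ with $\sigma\equiv\tau$ from the seed that corresponds to this entry, say at node $j$. Define

$$Z=\sum_i\big(u_i\mathbf 1_{\xi_i=\mathsf E}+v_i\mathbf 1_{\xi_i=\mathsf I}\big).$$

Let $R$ be a counter that starts at $\tau_ju_j$ and increases by $\tau_iu_i$ whenever a node $i$ leaves $\mathsf U$. Write $\mathcal L$ for the generator of $(\xi,R)$, and put

$$r=\frac1{1+\eta R},\qquad Y=rZ .$$

By (1),

$$\mathcal LZ=-k_KZ-|\xi|-\sum_{i:\,\xi_i\ne\mathsf U}\tau_iu_iF_i .$$

Since $F_i\le\eta|\xi|$ and $\sum_{i:\,\xi_i\ne\mathsf U}\tau_iu_i\le R$, we obtain

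$$r\,\mathcal LZ\ge-k_+Y-|\xi| . \tag{9}$$

Let $\psi$ be the concave function on $\mathbb R$ with $\psi(0)=0$ and $\psi'(y)=\max\{1-y/M,0\}$. It is constant for $y\ge M$, and

$$y\psi'(y)\le\psi(y)\le y\quad(y\ge0),\qquad y\le4\psi(y)\quad(0\le y\le2M). \tag{10}$$

Define $\Psi=(1-4\alpha r)\psi(Y)$. We will show that

$$\mathcal L\Psi+k_1\Psi+|\xi|\ge0,\qquad k_1=k_++20\alpha\phi . \tag{11}$$

A transition never increases $r$, and it leaves $Y$ at least $\min\{(1-\alpha)Y,\,Y-K\}$. If $Y>2M$, it therefore does not change $\psi(Y)$, and $\mathcal L\Psi\ge0$. From now on assume $Y\le2M$, so that $\eta Y\le1$. Set

$$c=(1-\alpha)(1-\eta Y)\,\psi'(Y+K)\in[0,\psi'(Y)].$$

*Step 3: Contacts.* A node $i$ leaves $\mathsf U$ at rate $F_i$. Drop the index $i$. The transition changes $r$ to $r'$, where

$$r-r'=\eta\tau u\,rr',\qquad r'\ge(1-\alpha)r .$$

The new value of $Y$ is $Y^-=r'Z$ with probability $1-\tau$, and $Y^+=Y^-+r'u$ with probability $\tau$. We have $Y-Y^-=\eta\tau ur'Y$ and $\psi'(Y^-)\le\psi'(Y^+)+\alpha r$. By concavity, the mean increment of $\psi(Y)$ is

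$$\begin{aligned}
\tau\big[\psi(Y^+)-\psi(Y^-)\big]-\big[\psi(Y)-\psi(Y^-)\big]
&\ge\tau ur'\big[\psi'(Y^+)-\eta Y\psi'(Y^-)\big]\\
&\ge\tau ur'(1-\eta Y)\psi'(Y^+)-\alpha(r-r')Y\\
&\ge c\,r\tau u-4\alpha(r-r')\psi(Y).
\end{aligned}$$

The last line uses $Y^+\le Y+K$ and (10). In the same transition the factor $1-4\alpha r$ increases by $4\alpha(r-r')$, which compensates for the negative term. Thus the mean increment of $\Psi$ is at least $(1-4\alpha r)\,c\,r\tau u$. Note that $\tau u$ is the mean increment of $Z$.

*Step 4: Other transitions.* These leave $r$ fixed and change $Z$ by some $z$ with $|z|\le K$. By concavity, $\psi(Y)$ changes by at least $rz\,\psi'(Y+rz)$. This is at least $c\,rz$ if $z\ge0$, and at least $\psi'(Y-K)\,rz$ if $z<0$.

Let $d$ be the sum of $|z|$ times the rate, over all transitions with $z<0$. Then $d\le\phi Z$. Also $0\le\psi'(Y-K)-c\le3\alpha+\eta Y$. Adding the contributions of Steps 3 and 4, and using (9) and (10), we get

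$$\begin{aligned}
\frac{\mathcal L\Psi}{1-4\alpha r}&\ge c\,r\,\mathcal LZ-\big(\psi'(Y-K)-c\big)\,rd\\
&\ge-(k_++12\alpha\phi)\psi(Y)-c|\xi|-\eta\phi Y^2 .
\end{aligned}$$

It remains to absorb the last term.

- If $\alpha=\sqrt{\eta K}$, then $\eta Y\le2\eta M=2\alpha$. Hence $\eta\phi Y^2\le8\alpha\phi\,\psi(Y)$.
- If $\alpha=2\eta\phi K^2$, use $1-c\ge1-\psi'(Y)\ge Y/(2M)$ and $|\xi|\ge Y/K$. These give $(1-c)|\xi|\ge Y^2/(2MK)=\eta\phi Y^2$.

In both cases (11) follows.

*Step 5: Conclusion.* The function $\Psi$ and the jump rates are bounded. Dynkin's formula and (11) give

$$\Psi(0)\le e^{k_1t}\,\mathbb E\Psi(t)+\int_0^te^{k_1s}\,\mathbb E|\xi(s)|\,ds .$$

If $J(k_1)<\infty$, the first term on the right tends to zero along a sequence of times, because $\Psi\le K|\xi|$. So in every case $J(k_1)\ge\Psi(0)$.

Initially $Z=K$ and $r\ge1-\alpha$. By concavity of $\psi$,

$$J(k_1)\ge(1-4\alpha)(1-\alpha)(1-\alpha/2)K>(1-6\alpha)K .$$

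Let $k_2=k_1+6\alpha\phi=k_++\Delta$. If $k_2\ge\phi$, then $\kappa_K\le k_2$ by Step 1. Otherwise (8) and $k_1\ge0$ give

$$J(k_2)\ge\frac{\phi-k_1}{\phi-k_2}\,J(k_1)\ge\frac{J(k_1)}{1-6\alpha}>K,$$

and again $\kappa_K\le k_2$. ∎
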